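# Convergence for Every Client in Decentralized Directed Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially personalized federated learning trains one shared representation and a private head for each of $m$ clients. Existing non-convex guarantees, including the $O(1/\sqrt T)$ theorem for DFedPGP, control the personal gradients only on average. For the worst client they give $O(m/\sqrt T)$. We propose **D**ecentralized **Fed**erated **A**udited **G**radient **P**ush (**DFedAGP**), which makes the shared gradient and every personal gradient small at the same model, over time-varying directed graphs. It attains the optimal average rate, with a leading term free of the topology, and improves the worst-client rate to $O(\sqrt{m/T})$. No cross-smoothness is needed. If training a head can lower its loss by only a bounded amount, the polynomial dependence on $m$ disappears from the rate. The worst client then converges at rate $T^{-3/8}$ while the average keeps the rate $T^{-1/2}$, or both converge at rate $T^{-2/5}$. A lower bound for all randomized algorithms shows that the factor $\sqrt m$ and both exponents are optimal.

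## 1. Introduction

Personalized Federated Learning (PFL) aims to give each client a model suited to its own data. A common design shares a representation $u$ and keeps a head $v_i$ on client $i$ [2]. Liu et al. [1] combined this design with Push-sum, so that it runs without a server on time-varying directed graphs. Their main theorem bounds the squared shared gradient plus the *average* squared personal gradient by $O(1/\sqrt T)$ after $T$ rounds. Its leading constant depends on the topology, the gradient diversity and the cross-smoothness. With a server, Chen et al. [3] obtain a sharper bound on the same kind of average.

An average can be small while some clients remain far from stationarity, and passing to the worst client costs a factor $m$. Fine-tuning all heads at the end does not solve this problem. The shared gradient depends on the heads, so fine-tuning can destroy the stationarity of $u$, and correcting $u$ disturbs the heads again.

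We determine the cost of making all these gradients small together. DFedAGP first trains until only a small fraction of clients fail a local test. It then retrains those clients alone. They are too few to change the shared gradient appreciably.

Our contributions are the following.

- **A stronger theorem under weaker assumptions.** Without the cross-smoothness assumed in [1], we obtain the optimal average rate and reduce the worst-client factor from $m$ to $\sqrt m$.
- **Rates for large populations.** Under a bounded head gap, which holds for cross-entropy with a zero-initialized last layer, $m$ enters only through logarithms and the mixing time.
- **A matching lower bound.** We characterize the trade-off between the average and worst-client accuracies, against all randomized algorithms.

| Result | Network | Average criterion | Worst client |
|---|---|---|---|
| DFedPGP [1] | time-varying, directed | $T^{-1/2}$, topology-dependent | $mT^{-1/2}$ |
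| FedAvg-P [3] | server | $(KT)^{-1/2}$ | $m(KT)^{-1/2}$ |
| Corollary 1(a) | time-varying, directed | $(KT)^{-1/2}$ | $\sqrt m\,(KT)^{-1/2}$ |
| Corollary 1(b) | time-varying, directed | $(KT)^{-1/2}$ | $(KT)^{-3/8}$ |
| Corollary 1(c) | time-varying, directed | $(KT)^{-2/5}$ | $(KT)^{-2/5}$ |

*Table 1. Leading terms with $K$ samples per client per round. In the first two rows, the last entry is the bound implied by the average. The last two rows use a finite head gap.*

## 2. Related Work

**Personalized Federated Learning (PFL).** Pillutla et al. [2] analyze simultaneous and alternating updates of shared and personal parameters. The sharpest comparable bound we know is [3, Theorem 3.11]. With a server and full participation, it gives $O\big(\sqrt{L\Delta(\sigma_u^2/m+\sigma_v^2)/(KT)}+L\Delta/T\big)$ for the average criterion. There $L$ includes the cross-smoothness constants, and no diversity bound is needed. Ditto [5] treats clients individually, but its global model does not depend on the personal ones. Agnostic federated learning [6] protects the worst client by changing the objective, whereas we keep the objective of [1].

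**Decentralized Federated Learning (DFL).** DFedAlt [4] brings partial personalization to undirected graphs, again with an averaged guarantee. For a single shared model, Lu and De Sa [7] reach near-optimal complexity by gossiping several times per update.

**Push-sum over Directed Graphs.** Push-sum [8] underlies the gradient-push methods [9, 10]. Liang et al. [11] use multi-round Push-sum to obtain near-optimal rates on static digraphs. On time-varying digraphs, stochastic Push-Pull can lose linear speedup [12]. These works have no personal variables.

We borrow multi-round communication from [7, 11], robust mean selection from [16, 17], and the random output iterate from [18]. Our lower bound builds on chain functions [13], Bernoulli oracles [14], and the idea of splitting a chain among machines [15]. To our knowledge, the audited head solver, the repair argument, the relay construction and the resulting worst-client rates are new.

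## 3. Methodology

### 3.1 Problem Setup

**Partial Personalization.** For $m\ge2$ clients, consider
$$\min_{u,V}\ F(u,V)=\frac1m\sum_{i=1}^mF_i(u,v_i),\qquad V=(v_1,\dots,v_m).$$
The clients start from a common $u^0$ and heads $v_i^0$, and they share a random seed. With the smoothness constants $L_u,L_v$ of Section 4.1, define
$$G_u=\frac{\|\nabla_uF(u,V)\|^2}{L_u},\qquad G_i=\frac{\|\nabla_vF_i(u,v_i)\|^2}{L_v},$$
$$G_{\rm avg}=G_u+\frac1m\sum_iG_i,\qquad G_{\max}=\max_iG_i .$$
Thus $G_{\rm avg}$ is the criterion of [1], evaluated at a representation that every client holds.

**Directed Graph Network.** In one *slot*, each client may compute one stochastic gradient. A *round* consists of $K$ slots and one *push*, in which each client sends one vector of the size of $u$ and one scalar to its out-neighbors. Round $t$ has graph $\mathcal G(t)$ and mixing matrix $P^t$. A method with $N$ slots and $N'$ pushes takes at most $N'+N/K+1$ rounds.

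### 3.2 Algorithm

We rescale $u$ and $v_i$ so that $L_u=L_v=1$. The constants $\Delta,H,\Gamma,s_u,s_v,s_g,C,q$ are defined in Section 4.1. The inputs are an average target $\varepsilon$, a worst-client target $\beta$, and a failure probability $\delta$. Set
$$\lambda=\ln\frac{m\Delta}{\varepsilon\delta},\qquad W=\min\Big\{m\Delta,\ \lambda H+\Delta\sqrt{\Gamma/\varepsilon}\Big\}.\tag{1}$$
Let $\kappa=m$ if $W=m\Delta$, and $\kappa=\max\{1,\sqrt{\Gamma/\varepsilon}\}<m$ otherwise. Fewer than $m/\kappa$ clients will be repaired. Put
$$\theta=\frac{\sqrt\beta}2,\qquad R=\Big\lceil\frac\Delta\varepsilon\Big\rceil,\qquad J=\Big\lceil\frac{8000\kappa\varepsilon}\beta\Big\rceil,\qquad \ell'=\Big\lceil\log_2\frac{40m^2\Delta}{\varepsilon\delta}\Big\rceil .$$
Finally, let $\ell\ge3$ be the least integer with
$$(\ell+J)2^{-\ell}\le\varepsilon/(J\theta^2).\tag{2}$$

**Agreement by Push-sum.** Let
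$$\zeta=\min\Big\{\frac1{4m},\sqrt{\frac{\varepsilon}{s_u+s_g}}\Big\},\qquad \tau=\Big\lceil\frac{\ln(C/\zeta)}{1-q}\Big\rceil .$$
The routine $\mathrm{Agree}(y_1,\dots,y_m)$ runs Push-sum for $\tau$ pushes, from the values $y_i$ and unit weights, and de-biases the result. For $\tau$ further pushes, each client forwards the lexicographically largest estimate it has seen.

**Audits.** A *robust estimate* with radius $\rho$ and $k$ batches computes $k$ independent batch means, each with mean squared error at most $\rho^2/144$. Around each mean, take the smallest closed ball containing more than $k/2$ of them. The estimate is the center of the smallest such ball. It is *accurate* if its error is at most $\rho$. An *audit* is a robust estimate of $\nabla_vF_i$ with radius $\theta/10$. Its batch size is $b=1+\lfloor14400s_v/\theta^2\rfloor$.

**Personal Update.** A *step* with estimate $g$ is the update $x\leftarrow x-g$. All estimates use fresh samples.

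> **Algorithm 1: Personalize.** Input: $f=F_i(u,\cdot)$ and $x=v_i$. Audits use $\ell$ batches.
>
> 1. Take one step with batch size $1+\lfloor s_v/\varepsilon\rfloor$.
> 2. Repeat $\ell$ times: compute an audit $g$ at $x$. If $\|g\|\le\theta$, return $x$. Otherwise take a step with $g$.
> 3. Run $\lceil J/\ell\rceil$ blocks of $\ell$ steps with batch size $b$. In each block, audit $x$ just before one uniformly chosen step, and return $x$ if the audit has norm at most $\theta$. After the last block, return $x$.

> **Algorithm 2: DFedAGP.**
>
> 1. Draw a common $r^*$ uniformly from $\{1,\dots,R\}$.
> 2. For epochs $r=1,2,\dots$:
>    - *($v$-step)* Each client updates $v_i$ by Algorithm 1. If $r=r^*$, go to line 3. Otherwise draw a common fair bit.
>    - *($u$-step)* If the bit is 1, client $i$ estimates $\nabla_uF_i(u,v_i)$ by a mean $y_i$ of $1+\lfloor s_u/(m\varepsilon)\rfloor$ samples. All clients set $u\leftarrow u-\mathrm{Agree}(y_1,\dots,y_m)$.
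>    - *(Reset)* If the bit is 0, $\kappa<m$ and $s_g>H$, client $i$ robustly estimates $\nabla_uF_i(u,v_i)-\nabla_uF_i(u,v_i^0)$ with radius $\sqrt H$ and $\ell'$ batches. If the estimate has norm above $5\sqrt H$, it sets $v_i\leftarrow v_i^0$.
> 3. Each client audits its head with $\ell'$ batches and raises a flag if the norm exceeds $1.2\theta$. The clients compute the flagged fraction $\phi$ by applying Agree and rounding to a multiple of $1/m$.
> 4. If $\phi\ge1/\kappa$, *reject* and output the current point.
> 5. *(Repair)* Otherwise *accept*. Each flagged client runs Stage 2 of Algorithm 1 from $v_i^0$, with $\ell'$ batches per audit and at most $J'=\lfloor10H/\beta\rfloor+1$ audits. It adopts the returned head, if there is one. Output $(u,V)$.

When $\kappa=m$, acceptance means that nobody is flagged, so no repair occurs. Heads are never transmitted.

## 4. Theoretical Analysis

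### 4.1 Assumption

**Assumption 1 (Connectivity).** The union of any $\mathcal B$ consecutive graphs is strongly connected. Each $P^t$ is column stochastic. Its entries are at least $p_{\min}>0$ on edges and self-loops, and zero elsewhere.

By Lemma 1, there are then $C\ge1$ and $q\in(0,1)$ such that every product $\Phi=P^{s+t-1}\cdots P^s$ satisfies
$$\Big|\frac{m\Phi_{ij}}{\sum_k\Phi_{ik}}-1\Big|\le Cq^t\qquad\text{for all }i,j.\tag{3}$$
Any such pair may be used.

**Assumption 2 (Block Smoothness).** Each $F_i$ is continuously differentiable, $\nabla_uF_i$ is $L_u$-Lipschitz in $u$, and $\nabla_vF_i$ is $L_v$-Lipschitz in $v_i$. Also $F(u^0,V^0)-\inf F\le\Delta$.

**Assumption 3 (Bounded Variance).** Stochastic gradients are unbiased and use independent samples. Their variances in the two blocks are at most $\sigma_u^2$ and $\sigma_v^2$.

**Assumption 4 (Partial Gradient Diversity).** $\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|\le\sigma_g$ for all $i,u,V$.

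This is the setting of [1] without the cross-Lipschitz constants $L_{uv},L_{vu}$. A *head gap* is any $H\in[\Delta,\infty]$ such that
$$F_i(u,v_i^0)-F_i(u,v)\le H\qquad\text{for all }i,u,v.$$
The value $H=\infty$ is always allowed. For cross-entropy on $n_c$ classes with a last layer initialized at zero, $F_i(u,v_i^0)=\ln n_c$ and $F_i\ge0$, so one can take $H=\Delta=\ln n_c$. We write
$$s_u=\frac{\sigma_u^2}{L_u},\qquad s_v=\frac{\sigma_v^2}{L_v},\qquad s_g=\frac{\sigma_g^2}{L_u},\qquad\Gamma=\min\{s_g,H\}.$$

### 4.2 Challenge and Proof

**Challenges of Convergence Analysis.**

1. One client's progress enters $F$ with weight $1/m$, so the noise of the other clients can hide it. Finished clients must stop moving.
2. Certifying every step would cost a logarithmic factor. Random audits avoid this cost.
3. Repairing a head changes the shared gradient. We control this change through $H$, even when $\sigma_g$ is large.

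All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Define
$$\mathcal N(w)=\frac{\Delta(s_u/m+s_v)}{\varepsilon^2}+\frac w\beta\Big(1+\frac{s_v}\beta\Big).$$

**Theorem 1 (Upper Bound).** *Let Assumptions 1–4 hold, $0<\varepsilon\le\beta\le\Delta$ and $0<\delta\le1/10$. DFedAGP uses $O(\tau\Delta/\varepsilon)$ pushes and*
$$O\Big(\mathcal N(W)+\frac{\lambda^2(\Delta+s_u+s_v)}\varepsilon\Big)\tag{4}$$
*slots. All clients output the same $u$, and*
$$\mathbb E\,G_{\rm avg}\le1500\,\varepsilon,\qquad\mathbb P(\text{accept})\ge\frac9{10},\qquad\mathbb P(\text{accept and }G_{\max}>\beta)\le\delta .$$

**Corollary 1 (Convergence Rates).** *Let $\delta=1/10$ and $\varepsilon_T=\sqrt{\Delta(s_u/m+s_v)/(KT)}$. Suppose that*
$$T\varepsilon_T\ge\tau\Delta+\lambda^2(\Delta+s_u+s_v)/K,\tag{5}$$
*with $\tau$ and $\lambda$ evaluated at $\varepsilon_T$. Choose $(\varepsilon,\beta)$ as a sufficiently large universal constant times one of the following pairs:*

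*(a) $\Big(\varepsilon_T,\ \ \varepsilon_T+\sqrt{\frac{m\Delta s_v}{KT}}\Big)$, for any $H\le\infty$;*

*(b) $\Big(\varepsilon_T,\ \ \varepsilon_T+\sqrt{\frac{\lambda Hs_v}{KT}}+\Gamma^{1/4}\big(\frac{\Delta s_v}{KT}\big)^{3/8}\Big)$;*

*(c) both entries equal to $\varepsilon_T+\sqrt{\frac{\lambda Hs_v}{KT}}+\Gamma^{1/5}\big(\frac{\Delta s_v}{KT}\big)^{2/5}$.*

*If $\beta\le\min\{\Delta,s_v\}$, then DFedAGP ends within $T$ rounds, $\mathbb E\,G_{\rm avg}=O(\varepsilon)$, and $G_{\max}\le\beta$ with probability at least $4/5$.*

**Theorem 2 (Lower Bound).** *There is a universal $c>0$ with the following property. Let $m\ge2$, $H\in[\Delta,\infty]$, $s_u,s_v,s_g\ge0$ and $0<\varepsilon\le\beta\le c\Delta/\ln m$. Put*
$$W_0=\min\Big\{m\Delta,\ H+\Delta\sqrt{\Gamma/\varepsilon}\Big\}.$$
*Consider any randomized algorithm with at most $c\,\mathcal N(W_0)$ slots, even one in which all clients share all information after every slot. There is a finite-dimensional instance satisfying Assumptions 2–4, with head gap $H$ and $L_{uv},L_{vu}\le\sqrt{L_uL_v}$, on which*
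$$\mathbb P(G_{\rm avg}\le\varepsilon\text{ and }G_{\max}\le\beta)\le1/4 .$$

**Remark 1.** The $T^{-1/2}$ term in [1] contains $L_{vu}^2C^2(\sigma_u^2+\sigma_g^2)/((1-q)^2L_u^2)$, with that paper's mixing constants. Our $\varepsilon_T$ contains no topology, diversity or cross-smoothness constant, and it matches the leading term of the server-based bound in [3]. The network enters only through the burn-in condition (5).

**Remark 2.** By Markov's inequality, DFedAGP with target $\varepsilon/15000$ solves the task of Theorem 2 with probability at least $0.7$. We always have $W\le\lambda W_0$. Moreover, $W\le2W_0$ if $H=\infty$ or if $\lambda H\le\Delta\sqrt{\Gamma/\varepsilon}$. In these regimes the leading term of (4) is optimal up to a constant. We do not claim that the number of pushes is optimal.

**Remark 3.** Fix positive finite $\Delta,H,s_u,s_v,s_g$. For small targets in the range of Theorem 2, the leading-order slot complexity is
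$$\varepsilon^{-2}+\min\{m,\varepsilon^{-1/2}\}\,\beta^{-2}.$$
For small $m$, this shows that the factor $\sqrt m$ in (a) is necessary. For $m\ge\varepsilon^{-1/2}$, it gives the exponent $3/8$ when $\varepsilon\asymp(KT)^{-1/2}$, and the exponent $2/5$ when $\varepsilon=\beta$.

## 5. Conclusion

We strengthened the averaged guarantee for directed partial personalization to a guarantee for every client, and we determined its cost in parallel gradient computations. The result is for DFedAGP, not for the unmodified DFedPGP. The method needs bounds on the problem constants, and we have not tested it experimentally.

**Future Works.** Our hard instances have high-dimensional non-convex heads. Convex heads may allow better worst-client rates.

# Supplementary Material

## A. Proof of Theoretical Analysis

Throughout, $L_u=L_v=1$. Every 1-smooth function $f$ satisfies
$$f(x)-f(x-g)\ge\tfrac12\|\nabla f(x)\|^2-\tfrac12\|g-\nabla f(x)\|^2.\tag{6}$$

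### A.1 Preliminary Lemmas

Lemmas 1 and 2 follow standard arguments [9, 16, 17].

**Lemma 1 (Agreement).** *Assumption 1 implies (3). Agree gives all clients the same vector $y$, and for every vector $a$,*
$$\Big\|y-\frac1m\sum_jy_j\Big\|\le\frac\zeta m\sum_j\|y_j-a\|.$$

*Proof.* The set of clients reached from any given client grows in every window of $\mathcal B$ rounds, until it contains everyone. Hence a product of $t_0=(m-1)\mathcal B$ consecutive matrices has all entries at least $\gamma=p_{\min}^{t_0}$.

Multiplying a row on the right by a column-stochastic matrix replaces its entries by convex combinations of them. A block of $t_0$ factors shrinks their range by a factor $1-\gamma$ or better. Thus, for $t\ge t_0$, each row of $\Phi$ has entries at least $\gamma$ and range at most $(1-\gamma)^{\lfloor t/t_0\rfloor}$. For $t<t_0$, the left side of (3) is at most $m$. This proves (3).

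Since $Cq^\tau\le\zeta<1$, all products of $\tau$ consecutive matrices are positive. The second phase therefore delivers the same estimate to everyone. That estimate is $\sum_j\pi_jy_j$, where $\sum_j\pi_j=1$ and $|\pi_j-1/m|\le\zeta/m$. Its error is $\sum_j(\pi_j-1/m)(y_j-a)$. ∎

In particular, taking $a=0$ shows that line 3 computes $\phi$ exactly.

**Lemma 2 (Robust Estimates).** *For $k\ge3$ batches, the error norm $z$ of a robust estimate satisfies*
$$\mathbb P(z>\rho)\le2^{-k},\qquad\mathbb E[z^2\mathbf 1_{z>\rho}]\le3\rho^22^{-k}.$$

*Proof.* Let $t\ge\rho$. Suppose that more than half the means lie within $t/3$ of the true vector. Then the selected ball has radius at most $2t/3$ and contains one of these means, so $z\le t$.

Each mean is farther than $t/3$ with probability at most $\rho^2/(16t^2)$. Therefore
$$\mathbb P(z>t)\le2^k\big(\rho^2/(16t^2)\big)^{k/2}=(\rho/2t)^k.$$
Integration gives $\mathbb E[z^2\mathbf 1_{z>\rho}]\le\rho^22^{-k}\big(1+\frac2{k-2}\big)$. ∎

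**Lemma 3 (Personal Update).** *Let Algorithm 1 map $v$ to $v'$, and put $D=\mathbb E[f(v)-f(v')]+2\varepsilon$. Then*
$$\mathbb E\|\nabla f(v')\|^2\le20D,\qquad\mathbb P\big(\|\nabla f(v')\|>1.1\theta\big)\le\frac{20D}{J\theta^2}.$$
*The algorithm uses $O\big(\ell^2+s_v/\varepsilon+J(1+s_v/\beta)\big)$ slots.*

*Proof.* Let $S$ and $Z$ be the expected sums of $\|\nabla f(x)\|^2$ and $\|g-\nabla f(x)\|^2$ over the steps taken. Subscripts denote the contribution of each stage. Let $M_2,M_3$ be the expected numbers of steps in Stages 2 and 3, and let $M=M_2+M_3$.

*Noise.* We have $Z_1\le\varepsilon$. Lemma 2 and (2) give $Z_2\le\theta^2M_2/100+\varepsilon$. In Stage 3, the decision to take a step precedes the drawing of its batch, so $Z_3\le\theta^2M_3/100$. Thus
$$Z\le2\varepsilon+\theta^2M/100.\tag{7}$$

*Steps in Stage 2.* Each has $\|g\|>\theta$, so $\theta^2M_2\le2S_2+2Z_2$. Substituting the bound on $Z_2$ gives $\theta^2M_2\le2.1(S_2+\varepsilon)$.

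*Steps in Stage 3.* Call $x$ *flat* if $\|\nabla f(x)\|\le0.9\theta$. Condition on entering Stage 3 and on the entire trajectory that it would follow without audits. The audits only stop this trajectory.

Suppose that $n_k$ steps of block $k$ start at flat points. Given that block $k$ is entered, the run stops in it with probability at least $(n_k/\ell)(1-2^{-\ell})\ge n_k/(2\ell)$. The run stops at most once, so
$$\sum_kn_k\,\mathbb P(\text{block }k\text{ is entered})\le2\ell.$$
Entering Stage 3 requires $\ell$ steps in Stage 2, and so has probability at most $M_2/\ell$. Hence the expected number of Stage 3 steps from flat points is at most $2M_2$. This gives $0.81\theta^2(M_3-2M_2)\le S_3$. Writing $M=3M_2+(M_3-2M_2)$, we obtain
$$\theta^2M\le6.3(S_2+\varepsilon)+S_3/0.81\le7(S+\varepsilon).\tag{8}$$

*The two bounds.* By (7) and (8), $Z\le S/10+3\varepsilon$. Then (6) gives
$$D\ge(S-Z)/2+2\varepsilon\ge0.45(S+\varepsilon).$$
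The output is the endpoint of a step, and $\|\nabla f(x-g)\|\le2\|\nabla f(x)\|+\|g-\nabla f(x)\|$. Therefore
$$\mathbb E\|\nabla f(v')\|^2\le8S+2Z\le9(S+\varepsilon)\le20D.$$
If $\|\nabla f(v')\|>1.1\theta$, then either Stage 3 ran to its end, taking at least $J$ steps, or one of at most $\ell+J$ audits was inaccurate. By (2) and (8), this has probability at most
$$\frac MJ+\frac{\varepsilon}{J\theta^2}\le\frac{8(S+\varepsilon)}{J\theta^2}\le\frac{20D}{J\theta^2}.$$

*Cost.* At most $1+s_v/\varepsilon+(\ell^2+2J+2\ell)b$ slots are used. Since $\ell=O(\log(2J\beta/\varepsilon))$, we have $\ell^2=O(J+\beta/\varepsilon)$. Together with $b=O(1+s_v/\beta)$, this gives the stated cost. ∎

For the next lemma, fix $u$ and define
$$I_i(v)=\|\nabla_uF_i(u,v)-\nabla_uF_i(u,v_i^0)\|,\qquad e_i(v)=F_i(u,v)-F_i(u,v_i^0).$$

**Lemma 4 (Influence of a Head).**

*(a) Replacing $v_i$ by any other head changes $\nabla_uF_i$ by at most $4\sqrt{s_g}$.*

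*(b) If $H<\infty$, then $I_i(v)^2\le4(e_i(v)+H)$.*

*(c) A reset test lowers $F_i$ in expectation by at least $\frac18(I_i(v_i)^2-52H)_+-\frac\varepsilon4$.*

*Proof.* (a) If $\nabla_uF_i$ changes by $a$, then $\nabla_uF$ changes by $a/m$. Assumption 4 gives $(1-1/m)\|a\|\le2\sqrt{s_g}$.

(b) As a function of $u$, the quantity $e_i(v)+H$ is nonnegative and 2-smooth. Its squared gradient norm is therefore at most four times its value.

(c) Write $I=I_i(v_i)$. Let $z$ be the error norm of the estimate, and put $Y=z^2\mathbf 1_{z>\sqrt H}$, so that $z^2\le H+Y$.

If the client resets, then $25H<2I^2+2H+2Y$, and hence $H\le(I^2+Y)/8$. By (b), the decrease is $e_i(v_i)\ge I^2/4-H\ge(I^2-Y)/8$. If it does not reset, the decrease is zero and $I^2\le52H+2Y$. In both cases the decrease is at least $\frac18[(I^2-52H)_+-2Y]$.

Resets occur only when $\kappa<m$, which implies $H\le m\Delta$. Thus $\mathbb EY\le3H2^{-\ell'}\le\varepsilon$. ∎

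### A.2 Proof of Convergence Analysis

**Proof Outline.** Imagine running all $R$ epochs in full. Call the point after the $v$-step of epoch $r^*$ the *snapshot*. We bound its gradients by telescoping $F$, and then account for the repair. All expectations are finite, because $F$ is bounded below and each update raises it by at most an integrable amount.

**Analysis of the $u$-Step.** The mean of the $y_i$ has mean squared error at most $\varepsilon$. By Lemma 1 with $a=\nabla_uF$, the agreement error has second moment at most $\zeta^2(s_u+s_g)\le\varepsilon$. The total mean squared error is thus at most $4\varepsilon$. By (6), the step lowers $F$ in conditional expectation by at least $G_u/2-2\varepsilon$.

Put $X=\frac1m\sum_i(I_i(v_i)^2-52H)_+$ if resets are enabled, and $X=0$ otherwise. By Lemma 4(c), the other outcome of the bit lowers $F$ in conditional expectation by at least $X/8-\varepsilon/4$.

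**Analysis of the $v$-Step.** Apply Lemma 3 conditionally on the past. Let $\bar D\ge0$ be the expectation of its quantity $D$, averaged over clients and epochs. The $v$-steps lower $F$ by $R(\bar D-2\varepsilon)$ in expectation. The total decrease over all epochs is at most $\Delta\le R\varepsilon$. Hence, at the snapshot,
$$\bar D+\tfrac14\mathbb EG_u+\tfrac1{16}\mathbb EX\le\big(1+2+1+\tfrac18\big)\varepsilon\le5\varepsilon .$$
Lemmas 2 and 3 now give
$$\mathbb EG_u\le20\varepsilon,\qquad\mathbb EX\le80\varepsilon,\qquad\frac1m\sum_i\mathbb EG_i\le100\varepsilon,\qquad\mathbb E\phi\le\frac{400\varepsilon}{J\beta}+2^{-\ell'}.\tag{9}$$
The choices of $J$ and $\ell'$ imply $\mathbb E\phi\le1/(10\kappa)$ and $\beta\,\mathbb E\phi\le401\varepsilon$. By Markov's inequality, rejection has probability at most $1/10$.

**Analysis of the Repair.** Repair occurs only when $H\le m\Delta$, so $J'\le11m\Delta/\varepsilon$. Lines 3 and 5 therefore make at most $12m^2\Delta/\varepsilon$ audits. All of them are accurate with probability at least $1-\delta$.

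On this event, an unflagged head has gradient norm at most $1.3\theta$. By (6), each repair step lowers $F_i$ by at least $(0.81-0.01)\theta^2/2=\beta/10$. The total decrease from $v_i^0$ is at most $H$. So each repair returns within $J'$ audits, with gradient norm at most $1.1\theta$. Since $2\theta=\sqrt\beta$, this proves $\mathbb P(\text{accept and }G_{\max}>\beta)\le\delta$.

The bound in expectation must also cover inaccurate audits. Condition on the start of a repair, and let $Y$ be the sum of the squared errors of its inaccurate audits. Since $J'2^{-\ell'}\le1$, Lemma 2 gives $\mathbb EY\le\theta^2$. A returned head $v_i'$ has gradient norm at most $1.1\theta+\sqrt Y$. By (6), it also satisfies $e_i(v_i')\le Y/2$. With Lemma 4(b) and $\beta\le H$, we get
$$\mathbb E\big[\|\nabla_vF_i(u,v_i')\|^2\mathbf 1_{\rm returned}\big]\le2\beta,\qquad\mathbb E\big[I_i(v_i')^2\mathbf 1_{\rm returned}\big]\le5H.\tag{10}$$

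**Obtaining the Final Convergence Bound.** By (9) and (10), the output satisfies
$$\frac1m\sum_i\mathbb EG_i\le100\varepsilon+2\beta\,\mathbb E\phi\le902\varepsilon.$$

Let $\mathcal R$ be the set of clients whose heads are replaced, so that $|\mathcal R|<m/\kappa$. Let $\Xi$ be the norm of the resulting change in $\nabla_uF$. If $\kappa=m$, then $\Xi=0$. Otherwise $\Gamma/\kappa^2\le\varepsilon$, and there are two cases.

- If $s_g\le H$, Lemma 4(a) gives $\Xi^2\le16s_g/\kappa^2\le16\varepsilon$.
- If $s_g>H$, the Cauchy–Schwarz inequality, (9) and (10) give
$$\mathbb E\,\Xi^2\le\frac2{\kappa m}\,\mathbb E\sum_{i\in\mathcal R}\big(I_i(v_i)^2+I_i(v_i')^2\big)\le\frac{2(52+5)H}{\kappa^2}+\frac{2\,\mathbb EX}\kappa\le274\varepsilon .$$

Thus $\mathbb EG_{\rm avg}\le2(20+274)\varepsilon+902\varepsilon\le1500\varepsilon$.

The algorithm makes at most $2\tau R$ pushes. Both $\ell$ and $\ell'$ are $O(\lambda)$, so the epochs use
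$$R\cdot O\Big(\lambda^2+\frac{s_v+s_u/m}\varepsilon+J\Big(1+\frac{s_v}\beta\Big)+\frac{\lambda s_u}H\Big)$$
slots. Here $RJ=O(\Delta/\varepsilon+\kappa\Delta/\beta)$, $\kappa\Delta\le W$ and $R/H\le2/\varepsilon$. Line 3 uses $O(\lambda(1+s_v/\beta))$ slots. The repair uses $O\big((\lambda H/\beta)(1+s_v/\beta)\big)$ slots and occurs only when $\lambda H\le W$. Summing gives (4), and Theorem 1 follows. ∎

**Proof of Corollary 1.** Let $c_1\ge1$ be the constant that multiplies the chosen pair. By (5), the pushes and the second term of (4) take $O(T/c_1)$ rounds. The first term of $\mathcal N(W)$ is at most $KT/c_1^2$. Since $\beta\le s_v$, the second term is at most $2Ws_v/\beta^2$.

In case (a), use $W\le m\Delta$. In cases (b) and (c), use $W\le\lambda H+\Delta\sqrt{\Gamma/\varepsilon}$, with $\varepsilon\ge\sqrt{\Delta s_v/(KT)}$ in (b) and $\varepsilon=\beta$ in (c). Each case gives $Ws_v/\beta^2=O(KT/c_1^2)$. For large $c_1$, the total is at most $T$ rounds. ∎

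### A.3 Proof of the Lower Bound

We construct a relay. Each group of clients must traverse a long chain in its heads. Finishing the chain creates a shared gradient, and removing that gradient activates the next group.

**Links.** Fix a smooth nonincreasing function $\omega$ that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$. On $\mathbb R^d$, define
$$\psi(x)=\omega(\|x\|),\qquad h(x)=\sqrt{1+\|x\|^2}-1,\qquad\Lambda(t,x;a)=h(x-ta)-t,$$
where $t\in[0,1]$ and $\|a\|\le1$. The first and second derivatives of $\psi$ and $\Lambda$ are bounded independently of $d$. Also
$$\Lambda\ge-1,\qquad\Lambda(t,0;a)\le0,\qquad-2\le\partial_t\Lambda\le0.$$
The vectors $\nabla h(x)$ and $-\nabla\psi(x)$ are nonnegative multiples of $x$, and $\psi(x)<1$ forces $\|x\|>1/4$. Hence
$$\psi(x)<1,\ \ \alpha\le0\quad\Longrightarrow\quad\|\nabla h(x)+\alpha\nabla\psi(x)\|>1/5.\tag{11}$$

**The Instance.** Take $Q$ disjoint groups of $k$ clients and an integer $n\ge\log_2(8m)$. Clients outside the groups have zero loss. The shared variable $y$ has $Q$ blocks in $\mathbb R^d$, and each head $x$ has $2n$ such blocks. All variables start at zero.

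Draw *keys* $a_{i,j}$ and $a_r^*$ independently and uniformly from the standard basis of $\mathbb R^d$. For client $i$ in group $r$, put
$$t_0=\psi(y_{r-1}-a^*_{r-1}),\qquad t_j=\psi(x_j-a_{i,j}),\qquad\bar t=\frac1n\sum_{j=n+1}^{2n}t_j,$$
with $t_0=1$ when $r=1$. Define
$$f_i(y,x)=\sum_{j=1}^{2n}\Lambda(t_{j-1},x_j;a_{i,j})+n\,\Lambda(\bar t,y_r;a_r^*).\tag{12}$$

Each block of $x$ occurs in at most two terms of the sum. Moreover, $\|\nabla\bar t\|^2$ and $\|\nabla^2\bar t\|$ are $O(1/n)$. So there is a universal $c_0\ge1$ with
$$\|\nabla^2_{xx}f_i\|\le c_0,\qquad\|\nabla^2_{xy}f_i\|\le c_0\sqrt n,\qquad\|\nabla^2_{yy}f_i\|\le c_0n,\qquad\|\nabla_yf_i\|\le c_0n.$$
The properties of $\Lambda$ also give $f_i(0,0)\le0$, $f_i\ge-3n$, and $f_i(y,0)-f_i(y,x)\le4n$.

Set $F_i(u,v)=\eta f_i(u/w,v/z)$, where
$$\eta=50c_0\beta,\qquad U=n\eta,\qquad z=\sqrt{c_0\eta},\qquad w=\max\Big\{\sqrt{c_0U},\ \frac{2c_0U}{\sqrt{s_g}}\Big\}.$$
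All four smoothness constants are then at most 1. Since $\|\nabla_uF_i\|\le\sqrt{s_g}/2$, Assumption 4 holds. Training a head lowers its loss by at most $4U$, and the initial gap of $F$ is at most $3UQk/m$.

**Stationarity Requires Every Key.** Suppose that $G_{\max}\le\beta$, $G_u\le\varepsilon$, and
$$kU/(5mw)\ge2\sqrt\varepsilon.\tag{13}$$
We argue by induction over the groups. Assume that group $r$ has $t_0=1$.

If a member has some $t_j<1$, take the first such $j$. The $x_j$-block of $\nabla f_i$ is then $\nabla h(x_j-a_{i,j})+\alpha\nabla\psi(x_j-a_{i,j})$ with $\alpha\le0$. By (11), $G_i>\eta^2/(25z^2)=2\beta$, a contradiction. So every member has all $t_j=1$, and $\bar t=1$.

The $y_r$-block of $\sum_i\nabla f_i$ is now $kn\nabla h(y_r-a_r^*)+\alpha\nabla\psi(y_r-a_r^*)$ with $\alpha\le0$. If $\psi(y_r-a_r^*)<1$, then (11) and (13) give $G_u>4\varepsilon$, again a contradiction. Thus $\psi(y_r-a_r^*)=1$, and the induction continues. A successful output therefore lies within $1/2$ of every key in the corresponding block.

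**The Oracle.** Shared gradients are returned exactly. For a query by client $i$, let $j$ be the largest index with $\|x_j-a_{i,j}\|\le1/2$, or $j=0$ if there is none. If $1\le j<2n$, let $\bar g$ be the $x$-gradient of (12) with the third argument of link $j+1$ replaced by zero. Otherwise let $\bar g=\nabla_xf_i$.

The vectors $\bar g$ and $\nabla_xf_i$ differ by a bounded amount in at most two blocks. We take $c_0$ large enough that $\|\nabla_xf_i-\bar g\|^2\le c_0$. The oracle returns
$$\frac\eta z\Big(\bar g+\frac\xi p(\nabla_xf_i-\bar g)\Big),\qquad\xi\sim\mathrm{Bernoulli}(p),\qquad\frac1p=1+\frac{s_v}\eta .$$
This is unbiased, with variance at most $\eta(1/p-1)=s_v$.

**Keys Are Learned Slowly.** Draw a coin $\xi$ for every client in every slot. We *release* keys by the following rule, which depends only on the coins.

- Group 1 opens at the start. When a group opens, each member's first key is released.
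- While a group is open, a member's next key is released whenever its coin equals 1.
- Once some member of group $r$ has had $n$ ones since the group opened, all keys of the group and $a_r^*$ are released. Group $r+1$ then opens.

A *hit* occurs when a query or the output has a block within $1/2$ of a corresponding key that has not yet been released.

Until the first hit, each answer depends only on the query, the coin, and the keys released by the end of that slot. To see this, consider the three kinds of group.

- In an unopened group, all $t_j$, including $t_0$, vanish near the query. No key appears in the answer.
- In the open group, a member has at most $n$ released keys before the slot, so $\bar t$ vanishes near the query. The only unreleased key that can appear is the member's next one, and it appears only if $\xi=1$.
- In a finished group, all keys have been released.

Now simulate the algorithm with all $\psi$-terms of unreleased keys set to zero, and with these keys ignored in the definition of $j$. The simulation agrees with the real run up to the first hit. Given the coins and the algorithm's random seed, each simulated query is independent of the keys not yet released, and so is the output.

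A point lies within $1/2$ of at most one basis vector. Each pair of a query and a key therefore produces a hit with probability at most $1/d$. The number of pairs is bounded independently of $d$. For large $d$, a hit has probability at most $1/8$.

For $t\le n/(6p)$,
$$\mathbb P(\mathrm{Bin}(t,p)\ge n)\le(etp/n)^n\le2^{-n}\le1/(8m).$$
By a union bound over the clients, every group stays open for more than $n/(6p)$ slots with probability at least $7/8$. Consequently, an algorithm with at most
$$\frac{Qn}{6p}=\frac{Qn}6\Big(1+\frac{s_v}\eta\Big)\tag{14}$$
slots succeeds with probability at most $1/4$. By averaging, the same holds for some fixed choice of keys.

**Choosing the Parameters.** Let $\kappa_*=\min\{m,\sqrt{\Gamma/\varepsilon}\}$ and $H_*=\min\{H,m\Delta\}$. Then $W_0\le H_*+\kappa_*\Delta$. We use four instances. In each, $n\ge\log_2(8m)$ follows from $\varepsilon\le\beta\le c\Delta/\ln m$ when $c$ is small.

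*(i) One client.* Take $Q=k=1$ and $n=\lfloor H_*/(4\eta)\rfloor$, and delete the last term of (12). The loss no longer depends on $u$, so $w$ and (13) are not needed. Both gap conditions hold, and $G_{\max}\le\beta$ requires the last key. Thus (14) is $\Omega\big((H_*/\beta)(1+s_v/\beta)\big)$.

*(ii) The relay.* If $\kappa_*\Delta\le31c_0H_*$, instance (i) already accounts for $W_0$. Otherwise $H_*=H<m\Delta$ and $\Gamma>0$. Take
$$n=\Big\lfloor\frac H{4\eta}\Big\rfloor,\qquad k=\Big\lceil30c_0m\sqrt{\varepsilon/\Gamma}\Big\rceil,\qquad Q=\Big\lfloor\frac{m\Delta}{kH}\Big\rfloor .$$
Then $H/8\le U\le H/4$, so $U/w\ge\sqrt\Gamma/(3c_0)$, and (13) holds. Since $k/m\le31c_0/\kappa_*$,
$$\frac{m\Delta}{kH}\ge\frac{\kappa_*\Delta}{31c_0H}>1.$$
Hence $Q\ge1$ and $Q=\Omega(\kappa_*\Delta/H)$. Also $Qk\le m\Delta/H\le m$, $4U\le H$ and $3UQk/m\le\Delta$, so the instance is admissible. Now (14) is $\Omega\big((\kappa_*\Delta/\beta)(1+s_v/\beta)\big)$.

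*(iii) Personal noise in the average.* Take $Q=1$, $k=m$, $\eta=50c_0\varepsilon$ and $n=\lfloor\Delta/(4\eta)\rfloor$, again without the last term of (12). If no client's output is within $1/2$ of its last key, then every $G_i$ exceeds $2\varepsilon$. Thus $\Omega(\Delta s_v/\varepsilon^2)$ slots are needed.

*(iv) Shared noise.* Give all clients the same chain from (iii), with common keys, as a function of $u$ alone. Apply the Bernoulli oracle to $\nabla_u$, with $1/p=1+s_u/\eta$. Release the next key in any slot in which at least one of the $m$ coins equals 1. The same argument with $\mathrm{Bin}(mt,p)$ shows that $G_u\le\varepsilon$ requires more than $n/(6mp)=\Omega(\Delta s_u/(m\varepsilon^2))$ slots.

The largest of these four bounds is $\Omega(\mathcal N(W_0))$, which proves Theorem 2. ∎
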